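# A short proof of the price of stability bound for box-TDI congestion games with integer decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer studied polytopal congestion games whose aggregation polytope has the *integer decomposition property (IDP)* and is *box-totally dual integral (box-TDI)*. For non-negative, non-decreasing costs from a class $\mathcal D$, they proved that the price of stability is at most $\rho(\mathcal D)$, the price of anarchy bound for non-atomic games. Their proof rests on a decomposition theorem for the difference of two load profiles. We give a proof of a few lines that needs no such theorem: on a single unit box, Rosenthal's potential is affine and can be averaged. We also give short proofs of their other main results for these games: (i) the bound is tight if $\mathcal D$ contains the non-negative constants and is closed under dilations; (ii) given a separation oracle, a load profile of minimum potential can be computed in polynomial time; (iii) so can the load profile of a strong equilibrium of the bottleneck variant. In the upper bound and in both algorithms, box-TDI can be weakened to box-integrality.

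**Mathematics Subject Classification** 90C27 · 90C10 · 91A10

# 1 Introduction

## 1.1 Motivation and background

In a congestion game, players select sets of resources, and a resource becomes more expensive as more players select it. Rosenthal [18] associated with each such game a potential whose minimizers are pure Nash equilibria. Global minimizers can be computed efficiently in symmetric network games (Fabrikant et al. [7]) and in symmetric totally unimodular games (Del Pia et al. [5]). For symmetric network games, Fotakis [9] showed that their social cost is within a factor $\rho(\mathcal D)$ of the optimum. Here $\rho(\mathcal D)$ is the parameter of Correa et al. [2], which equals $4/3$ for affine costs.

Kleer and Schäfer [15] extended these results to all polytopal congestion games satisfying IDP and box-TDI. Their hardest step is the bound on the price of stability. In a network, the difference of two flows splits into cycles. They prove a polyhedral analogue of this fact, the *symmetric difference decomposition property*, and then follow Fotakis. This raises the question of whether the bound depends on such a decomposition at all. We show that it does not.

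## 1.2 Our contributions

Consider a polytopal congestion game with non-negative, non-decreasing costs whose aggregation polytope has the IDP and is box-integral. This includes the games of [15] (see Sect. 2.3). We prove the following.

1. Given a separation oracle, a load profile minimizing Rosenthal's potential can be computed in polynomial time (Sect. 3; Theorems 3.1 and 3.3 of [15]).
2. For costs in $\mathcal D$, the price of stability is at most $\rho(\mathcal D)$. This is tight if $\mathcal D$ contains the non-negative constants and is closed under dilations (Sect. 4; Theorem 4.1 of [15]).
3. Given a separation oracle, the load profile of a strong equilibrium of the bottleneck game can be computed in polynomial time (Sect. 5; Theorem 6.1 of [15]).

For box-TDI games all three statements are due to Kleer and Schäfer. Our main contribution is the proof of the upper bound in (2), which can be read independently of Sects. 3 and 5.

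## 1.3 Significance and implications of our proofs

The proof of (2) in [15] adds slack variables and invokes the preservation of box-TDI under this operation. It then uses a result on the edge directions of box-integral polytopes, splits off one edge direction at a time, and shows that this process terminates. Finally it sums one potential inequality per direction.

All of these steps disappear. We move from a potential minimizer a fraction $1/n$ of the way towards any other load profile, where $n$ is the number of players. The resulting point is an average of feasible load profiles in one unit box, and the required inequality follows at once. The only fact about box-TDI that we use is that it yields box-integrality, and we include a proof of this classical fact.

For (1), we use the same linear program as [15], but a direct argument about its vertices replaces the theorem that duplicating columns preserves box-TDI. For (3), a change of cost functions reduces the problem to (1). This replaces the dual greedy algorithm of [13, 15] and its inductive analysis.

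## 1.4 Further comparison with related work

The idea of taking a small step and then rounding within a unit box comes from discrete convex analysis, where it underlies the integral convexity of Favati and Tardella [8]. The closest arguments that we know are the following two.

- Frank and Murota [10, Claim 2.13] take such a step in an auxiliary box-TDI system with doubled variables and combine it with linear programming duality.
- Murota and Tamura [16, Proposition 2.1 and Lemma 3.1] average separable functions over unit boxes, pass to convex extensions and apply Fenchel duality.

Our Lemma 4.1 could be derived along either route, although we are not aware that this has been done for congestion games. Both routes construct one optimality certificate that works against all competing solutions. For the price of stability, the certificate may depend on the competitor. It can then be written down explicitly, with no auxiliary system, convex extension or duality argument.

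The inequality of Lemma 4.1 and its use are due to Fotakis [9] for networks and to [15] for polytopes. The estimate in Sect. 4.2 is a rearrangement of theirs, which in turn follows [2]. The lower bound instance is essentially that of [3, 15]; by rounding, we avoid the appeal to continuity made in [15]. The linearization in Sect. 3 is classical [4]. Exponential rescaling of bottleneck costs goes back to Caragiannis et al. [1] (see also Werth et al. [20]), and Lemma 5.1 is a variant of the lexicographic improvement argument of Harks et al. [14].

# 2 Preliminaries

## 2.1 Polytopes and describing systems

Write $[k]=\{1,\dots,k\}$, and $[l,u]=\{x: l\le x\le u\}$ for vectors $l,u$. A polytope $P$ is *integral* if its vertices are integral. It is *box-integral* if $P\cap[l,u]$ is integral or empty for all integral $l,u$.

A rational system $Mx\le\delta$ is *box-TDI* if, for all rational $l,u$ and all integral $w$, the dual of
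$$\max\{w^\top x: Mx\le\delta,\ l\le x\le u\} \tag{2.1}$$
has an integral optimal solution whenever (2.1) is feasible. Every rational system with a totally unimodular matrix is box-TDI [19, Theorem 5.35].

The next fact and its proof are standard; see Edmonds and Giles [6] and [19, Chapter 5].

**Proposition 2.1** *Let the polytope $P$ be described by a box-TDI system $Mx\le\delta$. If $\delta$ is integral or $P$ is integral, then $P$ is box-integral.*

**Proof** Let $l,u,w$ be integral with $R=P\cap[l,u]\neq\emptyset$. The value of (2.1) is $\lambda^\top\delta+\mu^\top u-\nu^\top l$ for some integral $\lambda,\mu,\nu\ge0$ with $M^\top\lambda=w-\mu+\nu$. By complementary slackness, $\lambda^\top\delta$ is the maximum of $(w-\mu+\nu)^\top x$ over $P$. So under either assumption $\lambda^\top\delta$ is an integer, and hence so is the value of (2.1).

Given a vertex $v$ of $R$ and a unit vector $\chi_j$, choose an integral $w$ whose only maximizer over $R$ is $v$. After multiplying $w$ by a large integer, $v$ also maximizes $w+\chi_j$. Thus $v_j=(w+\chi_j)^\top v-w^\top v$ is a difference of two integers. $\square$

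## 2.2 Optimization over polytopes

A polytope $P$ has *facet complexity at most $\phi$* if it is described by rational inequalities of encoding length at most $\phi$ each. Given a rational point $y$, a *separation oracle* either confirms that $y\in P$ or returns a vector $a$ with $a^\top x<a^\top y$ for all $x\in P$. By a *step* we mean an elementary arithmetic operation or an oracle call.

Like the algorithms in [15], ours use the following theorem on linear programming. Sect. 4 does not need it.

**Theorem 2.1** ([11]; [12, Theorem 6.6.5]) *Given a non-empty polytope by a separation oracle and a bound $\phi$ on its facet complexity, a vertex minimizing a given rational linear function can be found in $\operatorname{poly}(\phi)$ steps. The numbers involved have encoding length polynomial in $\phi$ and in that of the objective.*

## 2.3 Polytopal congestion games and Rosenthal's potential

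A *congestion game* has players $N=[n]$, resources $E=[m]$, and a non-negative, non-decreasing cost function $c_e$ for each $e\in E$. Player $i$ picks a strategy $s_i$ from a non-empty family $\mathcal S_i\subseteq2^E$. In algorithmic statements, the values $c_e(k)$ for $k\in[n]$ are rational.

For a strategy profile $s$, let $x_e(s)$ be the number of players using $e$. The vectors $x(s)$ are the *feasible load profiles*. Player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$. The *social cost* and *Rosenthal's potential* depend only on $x=x(s)$:
$$C(x)=\sum_{e\in E}x_e\,c_e(x_e),\qquad \Phi(x)=\sum_{e\in E}\sum_{k=1}^{x_e}c_e(k).$$
When one player changes strategy, $\Phi$ changes by exactly the change in her cost. Hence a strategy profile minimizing $\Phi$ is a *pure Nash equilibrium*: no player can lower her cost on her own [18].

In a *polytopal* congestion game, the convex hull of the incidence vectors of $\mathcal S_i$ is given as $P_i=\{x:Ax\le b_i\}$, with $A$ and $b_i$ integral. The *aggregation polytope* is
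$$P_N=\Big\{y: Ay\le\sum_{i\in N}b_i\Big\}. \tag{2.2}$$
It contains every feasible load profile. It has the *IDP* if each of its integral points is a sum $\sum_i z_i$ of integral points $z_i\in P_i$. In other words, the IDP says that *the feasible load profiles are exactly the integral points of $P_N$.*

Kleer and Schäfer identify $P_N$ with the Minkowski sum $\sum_iP_i$, which is integral, and their proofs use the box-TDI property of the system in (2.2). Either convention is enough for us. We say that the game satisfies *box-TDI* if the system in (2.2) is box-TDI, or if $P_N=\sum_iP_i$ and this polytope has some box-TDI description. In both cases $P_N$ is box-integral by Proposition 2.1.

## 2.4 Inefficiency of equilibria

The *price of stability* $\operatorname{POS}(\Gamma)$ of a game $\Gamma$ is the least social cost of a pure Nash equilibrium divided by the least social cost of any strategy profile. It is $1$ if both are zero.

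For a class $\mathcal D$ of non-negative, non-decreasing functions on $\mathbb R_{\ge0}$, Correa et al. [2] define
$$\beta(\mathcal D)=\sup_{d\in\mathcal D}\ \sup_{a\ge b>0}\frac{b\,(d(a)-d(b))}{a\,d(a)},\qquad \rho(\mathcal D)=\frac1{1-\beta(\mathcal D)}.$$
Quotients with $d(a)=0$ count as $0$, and $\rho(\mathcal D)=\infty$ if $\beta(\mathcal D)=1$. By definition,
$$b\,d(a)\le b\,d(b)+\beta(\mathcal D)\,a\,d(a)\qquad\text{for all } d\in\mathcal D \text{ and } a\ge b\ge0. \tag{2.3}$$
The class is *closed under dilations* if it contains $x\mapsto d(\gamma x)$ for all $d\in\mathcal D$ and $\gamma\ge0$.

# 3 Separable convex function minimization

Up to an additive constant, every separable convex function on $\{0,\dots,n\}^m$ has the form $\Phi$, with non-decreasing increments $c_e(k)$. In this section the increments may be negative.

**Theorem 3.1** *Let $P\subseteq[0,n]^m$ be a non-empty box-integral polytope, given by a separation oracle and a bound $\phi$ on its facet complexity. Let $c_e(1)\le\dots\le c_e(n)$ be rational for each $e\in E$. Then a minimizer of $\Phi$ over $P\cap\mathbb Z^m$ can be computed in $\operatorname{poly}(n,m,\phi)$ steps.*

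If $P_N$ has the IDP and is box-integral, then its vertices are feasible load profiles, so $P_N\subseteq[0,n]^m$. Taking $P=P_N$ therefore yields a feasible load profile minimizing Rosenthal's potential.

For $h\in\mathbb R^{E\times[n]}$ let $\pi(h)_e=\sum_k h_{ek}$, and put
$$Q=\{h\in[0,1]^{E\times[n]}:\pi(h)\in P\}.$$

**Lemma 3.1** *If $P$ is box-integral, then $Q$ is integral.*

**Proof** Let $h$ be a vertex of $Q$ and let $y=\pi(h)$. Each row $(h_{e1},\dots,h_{en})$ has at most one fractional entry, since otherwise we could shift a small amount between two such entries in both directions. If there is one, it equals $y_e-\lfloor y_e\rfloor$.

For $z\in R=P\cap[\lfloor y\rfloor,\lceil y\rceil]$, replace each such entry by $z_e-\lfloor y_e\rfloor$. The result is a point of $Q$ with row sums $z$. This defines an injective affine map from $R$ to $Q$ that sends $y$ to the vertex $h$. Hence $y$ is a vertex of $R$. So $y$ is integral, and $h$ has no fractional entry. $\square$

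**Proof (Theorem 3.1)** To separate $h$ from $Q$, check the bounds $0\le h\le1$ and then call the oracle of $P$ on $\pi(h)$. If it returns $a$, the linear function $a^\top\pi(\cdot)$ separates $h$ from $Q$. The facet complexity of $Q$ is $O(n(\phi+m))$. By Theorem 2.1, we can thus find, within the stated bound, a vertex $h^*$ of $Q$ minimizing $\ell(h)=\sum_{e,k}c_e(k)h_{ek}$.

Since $h^*$ is a $0/1$-vector and each $c_e$ is non-decreasing, $\Phi(\pi(h^*))\le\ell(h^*)$. For any $y\in P\cap\mathbb Z^m$, putting ones in the first $y_e$ places of each row $e$ and zeros elsewhere gives $h\in Q$ with $\ell(h)=\Phi(y)$. So $\ell(h^*)\le\Phi(y)$, and $\pi(h^*)$ is optimal. $\square$

# 4 Price of stability

We now prove the main theorem.

**Theorem 4.1** *Let $\Gamma$ be a polytopal congestion game with costs in a class $\mathcal D$ of non-negative, non-decreasing functions. Suppose that $P_N$ has the IDP and is box-integral, as is the case if $\Gamma$ satisfies IDP and box-TDI. Then $\operatorname{POS}(\Gamma)\le\rho(\mathcal D)$.*

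*If $\mathcal D$ contains all non-negative constant functions and is closed under dilations, then the bound is asymptotically tight, already for symmetric singleton games with two resources.*

## 4.1 A variational inequality for potential minimizers

**Lemma 4.1** *Suppose that $P_N$ has the IDP and is box-integral. Let $f$ be a feasible load profile minimizing $\Phi$, let $g$ be any feasible load profile, and set*
$$w_e=\begin{cases}c_e(f_e+1)&\text{if } g_e>f_e,\\ c_e(f_e)&\text{if } g_e\le f_e.\end{cases}$$
*Then $w^\top f\le w^\top g$.*

**Proof** Let $B$ be the box with opposite corners $f$ and $f+\operatorname{sign}(g-f)$, where the sign is taken coordinatewise and $\operatorname{sign}(0)=0$. Every vertex $z$ of $P_N\cap B$ is integral, and hence a feasible load profile. In passing from $f$ to $z$, each load stays the same, or rises by one and adds $w_e$ to $\Phi$, or drops by one and subtracts $w_e$ from $\Phi$. Therefore
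$$w^\top(z-f)=\Phi(z)-\Phi(f)\ge0 .$$
By convexity, $w^\top(z-f)\ge0$ for all $z\in P_N\cap B$. Now take $z=f+(g-f)/n$. This point lies in $P_N$ because $f$ and $g$ do, and in $B$ because $|g_e-f_e|\le n$ for all $e$. $\square$

## 4.2 Upper bound on the price of stability

**Proof (Theorem 4.1, upper bound)** Take $f,g,w$ as in Lemma 4.1, with $g$ socially optimal. For every resource $e$ we have $c_e(f_e)\le w_e$ and
$$g_ew_e\le g_ec_e(g_e)+\beta(\mathcal D)\,f_ec_e(f_e).$$
The latter follows from monotonicity if $g_e>f_e$, and is (2.3) if $g_e\le f_e$. Thus
$$C(f)\le w^\top f\le w^\top g\le C(g)+\beta(\mathcal D)\,C(f).$$
Since $f$ is the load profile of a pure Nash equilibrium, $\operatorname{POS}(\Gamma)\le\rho(\mathcal D)$. $\square$

The guarantee holds for every minimizer of $\Phi$, including the one computed in Sect. 3.

## 4.3 Lower bound on the price of stability

**Proof (Theorem 4.1, lower bound)** Fix $d\in\mathcal D$ and $a\ge b>0$ with $d(a)>0$. Let each of $n$ players choose one of two resources, with costs
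$$c_1(x)=d(a)+1/n,\qquad c_2(x)=d(ax/n).$$
Both functions belong to $\mathcal D$. Here $P_N=\{y\ge0:y_1+y_2=n\}$ has the IDP, and its system is totally unimodular and hence box-TDI.

Resource 2 is strictly cheaper at every load up to $n$. So in the only equilibrium all players use it, at social cost $n\,d(a)$. Placing only $k=\lfloor nb/a\rfloor$ players on it costs at most $k\,d(b)+(n-k)\,d(a)+1$. The price of stability is therefore at least
$$\frac{n\,d(a)}{n\,d(a)-k\,(d(a)-d(b))+1}\ \xrightarrow{\ n\to\infty\ }\ \left(1-\frac{b\,(d(a)-d(b))}{a\,d(a)}\right)^{-1}.$$
The supremum of the right-hand side over $d,a,b$ is $\rho(\mathcal D)$. $\square$

# 5 Bottleneck congestion games

In a *bottleneck congestion game*, player $i$ pays $C_i(s)=\max_{e\in s_i}c_e(x_e(s))$, or $0$ if $s_i$ is empty. A strategy profile is a *strong equilibrium* if no non-empty set of players can deviate jointly so that each of them pays strictly less.

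**Theorem 5.1** *Consider a polytopal bottleneck congestion game in which $P_N$ has the IDP and is box-integral. Given a separation oracle for $P_N$ and a bound $\phi$ on its facet complexity, the load profile of a strong equilibrium can be computed in $\operatorname{poly}(n,m,\phi)$ steps.*

For $(e,k)\in E\times[n]$, let $r_e(k)$ be the number of pairs $(e',k')\in E\times[n]$ with $c_{e'}(k')<c_e(k)$. Define
$$\tilde c_e(k)=(nm+1)^{r_e(k)},$$
and let $\tilde\Phi$ be Rosenthal's potential for these costs.

**Lemma 5.1** *In a bottleneck congestion game, every strategy profile minimizing $\tilde\Phi$ is a strong equilibrium.*

**Proof** Suppose that a coalition $I$ deviates from $s$ to $t$ and all its members gain. Let $L=\max_{i\in I}C_i(s)>0$. Then
$$c_e(x_e(t))<L\quad\text{for every resource } e \text{ used in } t \text{ by a member of } I. \tag{5.1}$$

Choose a resource $e^*$ that a member of $I$ uses in $s$ and that has cost $L$ in $s$. Its load must drop. Otherwise some member would use it in $t$ at cost at least $L$, contrary to (5.1). So $\tilde\Phi$ loses the term $W=\tilde c_{e^*}(x_{e^*}(s))$.

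Any term $\tilde c_e(k)$ that $\tilde\Phi$ gains has $x_e(s)<k\le x_e(t)$, so a member of $I$ uses $e$ in $t$. By (5.1), $c_e(k)<L$, and hence $\tilde c_e(k)\le W/(nm+1)$. At most $nm$ terms are gained, so $\tilde\Phi(x(t))<\tilde\Phi(x(s))$. $\square$

**Proof (Theorem 5.1)** The numbers $\tilde c_e(k)$ are non-decreasing in $k$, have $O(nm\log(nm+1))$ bits, and can be computed in $\operatorname{poly}(n,m)$ steps. Apply Theorem 3.1 to $P_N$ and $\tilde c$. By the IDP the result is the load profile of a strategy profile, and by Lemma 5.1 that profile is a strong equilibrium. $\square$

# 6 Concluding remarks

The upper bound and both algorithms use a single structural fact: the feasible load profiles are the integral points of a box-integral polytope. For integral polytopes, box-integrality is strictly weaker than box-TDI, since every $0/1$-polytope is box-integral but some are not box-TDI [17, Example 2.5].

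Our argument bypasses the symmetric difference decomposition theorem of [15] and does not reprove it. Nor have we revisited the further results of that paper on converting load profiles into strategy profiles and on matroid games. It would be interesting to find natural classes of games with the IDP whose aggregation polytopes are box-integral but not box-TDI.

# References

Statement numbers for [10, 16, 17] refer to the arXiv versions.

1. Caragiannis, I., Galdi, C., Kaklamanis, C.: Network load games. In: Proceedings of ISAAC 2005, pp. 809–818 (2005)
2. Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: Selfish routing in capacitated networks. *Math. Oper. Res.* **29**(4), 961–976 (2004)
3. Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econ. Behav.* **64**(2), 457–469 (2008)
4. Dantzig, G.B.: *Linear Programming and Extensions*. Princeton University Press (1963)
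5. Del Pia, A., Ferris, M., Michini, C.: Totally unimodular congestion games. In: Proceedings of SODA 2017, pp. 577–588 (2017)
6. Edmonds, J., Giles, R.: A min–max relation for submodular functions on graphs. *Ann. Discrete Math.* **1**, 185–204 (1977)
7. Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure Nash equilibria. In: Proceedings of STOC 2004, pp. 604–612 (2004)
8. Favati, P., Tardella, F.: Convexity in nonlinear integer programming. *Ricerca Operativa* **53**, 3–44 (1990)
9. Fotakis, D.: Congestion games with linearly independent paths: convergence time and price of anarchy. *Theory Comput. Syst.* **47**(1), 113–136 (2010)
10. Frank, A., Murota, K.: A discrete convex min-max formula for box-TDI polyhedra. *Math. Oper. Res.* **47**(2) (2022). arXiv:2007.03507
11. Frank, A., Tardos, É.: An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica* **7**(1), 49–65 (1987)
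12. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer (1988)
13. Harks, T., Hoefer, M., Klimm, M., Skopalik, A.: Computing pure Nash and strong equilibria in bottleneck congestion games. *Math. Program.* **141**, 193–215 (2013)
14. Harks, T., Klimm, M., Möhring, R.H.: Strong equilibria in games with the lexicographical improvement property. *Int. J. Game Theory* **42**(2), 461–482 (2013)
15. Kleer, P., Schäfer, G.: Computation and efficiency of potential function minimizers of combinatorial congestion games. *Math. Program.* **190**, 523–560 (2021)
16. Murota, K., Tamura, A.: Discrete Fenchel duality for a pair of integrally convex and separable convex functions. *Jpn. J. Ind. Appl. Math.* **39** (2022). arXiv:2108.10502
17. Murota, K., Tamura, A.: Recent progress on integrally convex functions. *Jpn. J. Ind. Appl. Math.* **40** (2023). arXiv:2211.10912
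18. Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* **2**, 65–67 (1973)
19. Schrijver, A.: *Combinatorial Optimization: Polyhedra and Efficiency*. Springer (2003)
20. Werth, T.L., Sperber, H., Krumke, S.O.: Efficient computation of equilibria in bottleneck games via game transformation. Preprint, University of Kaiserslautern
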